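# OPTIMAL SAMPLE–REFRESH TRADE-OFFS FOR FRÉCHET REGRESSION OF CONCENTRATED DATA ON SYMMETRIC SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Fréchet regression fit minimizes a signed sum of squared geodesic distances. Variance-reduced solvers such as VERI-FRIDA compute it from sampled responses and from *refreshes*, which are exact gradients that each cost a pass over the data. We determine how accurate any method with these two resources can be on spheres, hyperbolic spaces, rotation groups, positive definite matrices, and Grassmannians of half-dimensional subspaces. We assume that the data radius $r$ is below a dimension-free constant, and that the total absolute weight $W$ keeps $Wr$ below a fixed fraction of the search radius. With $K$ refreshes and $b\ge K^2\log(2K)$ samples per sign, the minimax gradient norm, in the worst case over the dimension, is

$$\frac{Wr}{\sqrt b}\left(\frac{\Theta(Wr^2)}{\sqrt{bK}}\right)^{K}.$$

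The upper bound holds for every $b$ and every dimension. It is attained by an implicit method that draws one batch and learns the curvature of the objective from its refreshes. The lower bound covers all randomized algorithms. In sufficiently large dimension $n$, it persists when the passes return arbitrary weighted sums, up to a constant fraction of $n^2$ in total. For every $b$, the two bounds determine the number of refreshes needed for a given accuracy, up to constants. Our results count data access, not arithmetic.

## 1 INTRODUCTION

When responses are directions, rotations, or covariance matrices, each prediction of a regression model is itself an optimization problem. Fréchet regression (Petersen & Müller, 2019) predicts a minimizer of $f(y)=\sum_{i=1}^m w_i d^2(y,z_i)$. The weights sum to one, and some become negative under extrapolation. For large $m$, sampling a response is cheap and evaluating the full gradient is expensive.

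Zhou & Uribe (2026) minimize $f$ with FRIDA, a proximal difference-of-convex method with sublinear global rates and Kurdyka–Łojasiewicz local rates. VERI-FRIDA (Anonymous, 2027) samples the positive terms and corrects the sampled model with a variance-reduced gradient. With periodic refreshes, its bound on the expected squared gradient norm decays like $1/K$ in their number $K$. Small signed data sets have geodesically convex objectives (Dyer et al., 2016), and Riemannian SVRG converges linearly under strong convexity (Zhang et al., 2016). These results leave open how much a refresh can achieve once a sample is available.

In Euclidean optimization, a sample improves the linear rate per pass, either through a corrected local model (Shamir et al., 2014) or through long SVRG epochs (Hannah et al., 2018). Quasi-Newton methods have local rates of the form $(C/\sqrt K)^K$ (Lin et al., 2021; Rodomanov & Nesterov, 2022; Jin & Mokhtari, 2023). There $C$ depends on the dimension or on the Frobenius norm of the initial Hessian error. For Fréchet regression this norm can grow like $\sqrt n$, already on the sphere $S^n$.

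Existing lower bounds concern other problems. Those of Arjevani & Shamir (2015), Lee et al. (2015), and Hannah et al. (2018) restrict the form of the updates. Matrix–vector lower bounds allow general algorithms, but provide no sampled summands (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). Curvature-dependent lower bounds treat whole classes of geodesically convex functions (Criscitiello & Boumal, 2022; Criscitiello, 2026). Here the manifold and the loss are known, and an adversary chooses only the data. In flat space one refresh solves the problem exactly, so the hardness has to come from curvature.

We prove matching bounds for concentrated data, in the sense of Assumption 2.2. Our contributions are as follows:

- **A lower bound for all methods that sample and refresh.** On five classical families of symmetric spaces, in large dimension $n$, we bound the progress that each pass can make (Theorem 3.2). The passes may return gradients, Hessian–vector products, or any other weighted sums, up to $2^{-12}n^2$ in total.
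- **A dimension-free superlinear method.** We write the curved part of the squared distance as an inner product in a Hilbert space, with bounds independent of the dimension. A Broyden-type update in this space converges superlinearly from the first refresh (Theorem 3.1).
- **The optimal trade-off.** In the worst case over the dimension, the optimal factor per refresh is of order $Wr^2/\sqrt{bK}$ when $b\ge K^2\log(2K)$. The optimal number of refreshes follows for every $b$ (Corollaries 3.3 and 3.4).

## 2 PROBLEM FORMULATION AND GEOMETRIC SETTING

Let $\mathcal M$ be a complete Riemannian manifold of dimension $n$, and fix $c\in\mathcal M$. We seek an approximate stationary point of

$$f(y)=\sum_{i=1}^m w_i\,d^2(y,z_i),\qquad \sum_i w_i=1,\qquad y\in\overline B_R(c).\tag{1}$$

Write $w_i^\pm=\max\{\pm w_i,0\}$, $W_\pm=\sum_i w_i^\pm$, and $W=W_++W_-$. Every nonconstant weight vector in (1) arises in global Fréchet regression: take scalar predictors $x_i=mw_i-1$ and the query $x=m^{-1}\sum_i x_i^2$.

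We use $|\cdot|$ for Euclidean and Frobenius norms. The group $\mathrm{SO}(N)$ carries the bi-invariant metric and the positive definite cone $\mathrm{SPD}(N)$ carries the affine-invariant metric. Both equal the Frobenius metric at $I$. Set $(\tau,R_{\max})=(-1,\sqrt2\,\pi)$ in the first case and $(\tau,R_{\max})=(1,\infty)$ in the second.

**Assumption 2.1** *There is a totally geodesic isometric immersion of $\mathcal M$ into $\mathrm{SO}(N)$ or $\mathrm{SPD}(N)$ that sends $c$ to $I$ and preserves distances smaller than $R_{\max}$.*

This identifies $T_c\mathcal M$ with a space $\mathfrak p$ of skew-symmetric or symmetric matrices. For $|y|+|u|<R_{\max}$,

$$\ell(y,u):=d^2(\mathrm{Exp}_c y,\mathrm{Exp}_c u)=\tau\operatorname{tr}\log^2(e^{-y}e^{u}).\tag{2}$$

**Assumption 2.2** *Fix $0<R<R_{\max}$ and $0<\alpha<1$. The responses lie in $\overline B_r(c)$, with $Wr\le\alpha R$ and $0<r\le r_0$, where $r_0=r_0(R,\alpha)$ is sufficiently small.*

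The condition $Wr\le\alpha R$ is the negative-weight condition of Anonymous (2027, Assumption 2.2) with an explicit margin. The restriction $r\le r_0$ is additional. Throughout, constants depend only on $R$ and $\alpha$.

We work in normal coordinates at $c$. Let $\mathcal B=\{y\in\mathfrak p:|y|\le R\}$, $u_i=\mathrm{Log}_c z_i$, and $F=f\circ\mathrm{Exp}_c$. The sectional curvature lies in $[0,1/4]$ or in $[-1/2,0]$. By Rauch comparison, $|\nabla F(y)|$ and $\|\operatorname{grad}f(\mathrm{Exp}_c y)\|$ therefore agree up to constant factors on $\mathcal B$.

**Proposition 2.3** *Let Assumptions 2.1 and 2.2 hold. There are a constant $C_0=C_0(R)\ge1$, a real Hilbert space $\mathcal H$, a map $\chi$ from $\{u\in\mathfrak p:|u|\le r\}$ to the unit ball of $\mathcal H$, and a $C^3$ map $\Psi:\mathcal B\to\mathcal H$ such that*

$$\ell(y,u)=|y|^2-2\langle y,u\rangle+r^2\langle\Psi(y),\chi(u)\rangle,\qquad \|D^k\Psi(y)\|\le C_0\quad(k=1,2,3).\tag{3}$$

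*Moreover, there is a symmetric bilinear map $Q:\mathfrak p\times\mathfrak p\to\mathcal H$ with*

$$r^2\langle Q[v,v],\chi(u)\rangle=\frac\tau6\,|[v,u]|^2,\qquad \|D^2\Psi(y)-Q\|\le C_0(|y|+r).\tag{4}$$

The proof is in Appendix A.1. The objective thus belongs to the family

$$F_{v,h}(y):=|y|^2-2\langle y,v\rangle+r^2\langle\Psi(y),h\rangle.\tag{5}$$

Indeed, $F=F_{\bar u,\bar\chi}$ with $\bar u=\sum_i w_iu_i$ and $\bar\chi=\sum_i w_i\chi(u_i)$. These satisfy $|\bar u|\le Wr$ and $\|\bar\chi\|\le W$.

The lower bound also needs curvature in most directions. Let $\mathrm{Sym}(\mathfrak p)$ be the space of self-adjoint operators on $\mathfrak p$. Define the linear map $\mathcal R:\mathrm{Sym}(\mathfrak p)\to\mathrm{Sym}(\mathfrak p)$ by $\langle\mathcal R(u\otimes u)v,v\rangle=|[v,u]|^2$. Up to a constant factor, this is the action of the curvature tensor on symmetric two-tensors.

**Assumption 2.4** *We have $|\mathcal R(S)|\ge|S|/2$ on a subspace of $\mathrm{Sym}(\mathfrak p)$ of codimension at most $4n$.*

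Appendix C verifies Assumptions 2.1 and 2.4 for $S^n$, $\mathbb H^n$, $\mathrm{SO}(N)$, $\mathrm{SPD}(N)$, and $\mathrm{Gr}(N,2N)$, with metrics scaled by absolute constants. We call these the *five families*.

Finally, we specify the access to the data. A method knows $\mathcal M,c,r,W_\pm$ and may use the following operations adaptively.

- A *draw* of sign $\sigma$, where $W_\sigma>0$, returns $z_i$ with probability $w_i^\sigma/W_\sigma$.
- A *refresh* returns the exact gradients of the positive and negative parts of $f$ at a chosen point.
- A *generalized refresh* returns a list of *statistics* $\sum_i w_i^\sigma\psi(z_i)$. The signs $\sigma$ and the functions $\psi:\mathcal M\to\mathbb R$ are arbitrary, and are chosen before the pass begins.

A refresh is a generalized refresh with $2n$ statistics. Methods may be randomized, and their measurable internal computation is unrestricted. Every variant of VERI-FRIDA accesses the data through draws and refreshes.

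## 3 AN OPTIMAL IMPLICIT METHOD AND MAIN RESULTS

POSITIVE MODELS: VERI-FRIDA keeps the positive terms nonlinear and linearizes the negative ones. In flat space, its exact step with an exact gradient is $y_{k+1}=y_k-\nabla f(y_k)/(2W_++\lambda_k)$, where $\lambda_k\ge0$. This multiplies the error by at least $W_-/W_+$, whatever the batch size.

ALGORITHM DESIGN: We retain the gradient matching of Shamir et al. (2014) and Anonymous (2027), and make three changes. The model keeps both signs. The correction is linear in $\mathrm{Log}_c$, so it is anchored at the center of the data. Each refresh after the first also updates the parameter $h$ in (5), by a least-change step in the manner of Broyden (1965).

> **Algorithm 1**
>
> 1. Draw a batch $S^\sigma$ of size $b$ for each sign with $W_\sigma>0$. Set
> $$(v_0,h_0)=\sum_\sigma\frac{\sigma W_\sigma}{b}\sum_{i\in S^\sigma}\big(u_i,\chi(u_i)\big),\qquad y_1=\operatorname*{argmin}_{\mathcal B}F_{v_0,h_0},\qquad h_1=h_0.$$
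> 2. For $k=1,\dots,K$:
>    - Refresh to obtain $g_k=\nabla F(y_k)$. If $g_k=0$, return $\mathrm{Exp}_c y_k$.
>    - If $k\ge2$, set $p_k=r^2\big(D\Psi(y_k)-D\Psi(y_{k-1})\big)g_k$ and $h_k=h_{k-1}+|g_k|^2p_k/\|p_k\|^2$.
>    - Choose $v_k$ so that $\nabla F_{v_k,h_k}(y_k)=g_k$, and set $y_{k+1}=\operatorname{argmin}_{\mathcal B}F_{v_k,h_k}$.
> 3. Return $\widehat y=\mathrm{Exp}_c y_{K+1}$.

The maps $\Psi$ and $\chi$ are explicit and do not depend on the data beyond $r$. We do not analyze the cost of evaluating them or of the inner solves.

CONVERGENCE GUARANTEE: One batch, of any size, suffices for superlinear convergence.

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold. Algorithm 1 is well defined for every batch. With probability at least $9/10$, simultaneously for all $K\ge1$,*

$$\|\operatorname{grad}f(\widehat y)\|\le\frac{Wr}{\sqrt b}\left(\frac{C_1Wr^2}{\sqrt{bK}}\right)^K,\tag{6}$$

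*where $C_1$ depends only on $R$ and $\alpha$.*

The proof is in Appendix A.3. Since $Wr^2\le Rr$, the factor in (6) stays small even at the largest permitted negative weight.

LOWER BOUND: The next theorem limits every method.

**Theorem 3.2** *There are $c_1>0$ and $n_0$, depending only on $R$ and $\alpha$, with the following property. Let Assumptions 2.1 and 2.4 hold with $n\ge n_0$, and let $W\ge1$ and $r$ satisfy the inequalities of Assumption 2.2. Consider a method that makes at most $b$ draws per sign and at most $K$ generalized refreshes, $0\le K\le n^2$, with at most $2^{-12}n^2$ statistics in total. Then there is an instance with these parameters on which its output $\widehat y\in\overline B_R(c)$ satisfies*

$$\|\operatorname{grad}f(\widehat y)\|\ge\frac{c_1Wr}{\sqrt{\bar b}}\left(\frac{c_1Wr^2}{\sqrt{\bar b\,n}}\right)^K,\qquad \bar b:=b+n^2\log n,\tag{7}$$

*with probability at least $9/10$.*

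The proof is in Appendix B.4. The case $W=1$ is the ordinary Fréchet mean. Some limit on the number of statistics is necessary, because passes that return the whole Hessian permit Newton's method.

For one of the five families, let $\mathcal E(K,b)$ be the infimum of the numbers $\varepsilon$ with the following property. On every member of the family, some method with $b$ draws per sign and $K$ refreshes achieves gradient norm at most $\varepsilon$, with probability at least $2/3$, on every instance with parameters $W,r$.

**Corollary 3.3 (Minimax error)** *Let Assumption 2.2 hold. For each of the five families, $K\ge1$, and $b\ge K^2\log(2K)$,*

$$\frac{Wr}{\sqrt b}\left(\frac{c_2Wr^2}{\sqrt{bK}}\right)^K\le\mathcal E(K,b)\le\frac{Wr}{\sqrt b}\left(\frac{C_1Wr^2}{\sqrt{bK}}\right)^K,$$

*where $c_2>0$ depends only on $R$ and $\alpha$.*

**Corollary 3.4 (Number of refreshes)** *Let Assumption 2.2 hold, let $b\ge1$, and let $\lambda:=\log(Wr/\varepsilon)\ge1$. For each of the five families, the least $K^\star$ with $\mathcal E(K^\star,b)\le\varepsilon$ satisfies*

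$$1+K^\star=\Theta\left(1+\frac{\lambda}{\log\big(b\lambda/(Wr^2)\big)}\right).$$

In applications the predictors, and hence the weights, are usually known. At any finite precision this does not help.

**Corollary 3.5 (Known weights)** *Fix $\eta>0$, and suppose that the statistics use $|\psi|\le1$ and are rounded down to multiples of $\eta$. Then Theorem 3.2 holds, with $c_1/2$ in place of $c_1$, for methods that know all the weights and read $b$ responses of their choice instead of drawing. The size $m$ of the instance may depend on $\eta$.*

The corollaries are proved in Appendix B.5.

## 4 THE HARD INSTANCES

Let $e_1,\dots,e_n$ be an orthonormal basis of $\mathfrak p$, and set

$$P=\binom n2,\qquad \gamma=2^{-10},\qquad a^2=\frac{\gamma P}{300\,\bar b}.$$

For $\theta=(\theta_{ij})_{i<j}\in\mathbb R^P$, place the weight $-W_-$ at $c$, and place

$$\text{the weight }\ \frac{W_+}{2P}(1\pm a\theta_{ij})\quad\text{at}\quad \mathrm{Exp}_c u_{ij}^\pm,\qquad u_{ij}^\pm=\frac r{\sqrt2}(e_i\pm e_j).\tag{8}$$

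We call $\theta$ *valid* if $\|a\theta\|_\infty\le1/2$. In that case (8) is an instance with parameters $W,r$. The objective $F_\theta$ is defined for every $\theta$, and we draw $\theta$ from the standard Gaussian law.

The parameter $\theta$ perturbs both the mean and the second moments of the responses. By (4), curvature converts the second perturbation into a random perturbation of the Hessian. We show that the draws leave $\theta$ Gaussian on most coordinates, and that each statistic removes at most one further direction.

We then track how strongly the remaining directions move the gradient at the unknown minimizer. A pass can suppress this sensitivity only on a set of low dimension. That set is chosen before the pass, and the minimizer is still too uncertain to lie in it.

Round-by-round Gaussian conditioning was used by Simchowitz et al. (2018) for eigenvector queries, and by Kacham & Woodruff (2023) for general linear measurements. They track the overlap with a planted vector. Our argument follows the zero of a nonlinear vector field down to arbitrarily small scales.

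## 5 CONCLUSION

For concentrated data on the five families, the sublinear guarantee of VERI-FRIDA can be replaced by a dimension-free superlinear rate, using the same access to the data. When $b\ge K^2\log(2K)$, no method improves this rate in the worst case over the dimension, apart from a constant factor per refresh.

For smaller $b$ we determine the number of refreshes up to constants, but not the exact factor per refresh. The lower bound requires large dimension, so it does not cover $\mathrm{SO}(3)$. Widely spread data and an efficient implementation of Algorithm 1 also remain open.

## ORGANIZATION OF THE APPENDIX

- Appendix A proves the expansion of the squared distance and Theorem 3.1.
- Appendix B proves Theorem 3.2 and the corollaries.
- Appendix C verifies the geometric assumptions for the five families.

## A CONVERGENCE THEORY - PROOF OF THEOREM 3.1

### A.1 PROOF OF PROPOSITION 2.3

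The identity matrix has Frobenius norm $\sqrt N$. To keep the dimension out of the bounds, we treat it as a separate unit vector.

*Features.* Let $\mathcal A=\mathbb C\mathbf 1\oplus\mathbb C^{N\times N}$ be the matrix algebra with a formal unit adjoined. Give it the Hilbert norm $\|s\mathbf 1+X\|^2=|s|^2+|X|^2$, so that $\|a_1a_2\|\le2\|a_1\|\|a_2\|$. For $j\ge2$, define a linear functional on $\mathcal A^{\otimes j}$ by

$$T_j(u)[a_1\otimes\cdots\otimes a_j]=\operatorname{tr}(ua_1ua_2\cdots ua_j),$$

where $\mathbf 1$ is read as $I$.

The space $\mathcal A^{\otimes j}$ splits into $2^j$ orthogonal pieces, according to which factors are matrices. On a piece with $s\ge1$ matrix factors, the functional is

$$X_1\otimes\cdots\otimes X_s\mapsto\operatorname{tr}(u^{k_1}X_1\cdots u^{k_s}X_s),\qquad k_i\ge1,\quad\textstyle\sum_i k_i=j.$$

Its coefficients are a rearrangement of the entries of $u^{k_1}\otimes\cdots\otimes u^{k_s}$, so its norm is at most $|u|^j$. On the remaining piece its norm is $|\operatorname{tr}u^j|\le|u|^j$, because $j\ge2$. Therefore

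$$\|T_j(u)\|\le(\sqrt2\,|u|)^j.\tag{9}$$

*Coefficients.* For $y\in\mathcal B$, the matrix $A=e^{-y}$ is normal. Its spectrum lies in $\{e^{it}:|t|\le R/\sqrt2\}$ if $\tau=-1$, and in $[e^{-R},e^R]$ if $\tau=1$. Both sets contain $1$ and avoid $(-\infty,0]$. Fix a simple closed contour in $\mathbb C\setminus(-\infty,0]$ around the relevant set.

For $\zeta$ on the contour, the operator norm of $(\zeta-A)^{-1}$ is bounded in terms of $R$. By a Neumann series, this remains true for $y$ in a complex neighborhood of $\mathcal B$ whose width depends only on $R$. Write the resolvent as

$$\varrho(y)=\frac{\mathbf 1}{\zeta-1}+\frac{(\zeta-A)^{-1}(A-I)}{\zeta-1}\in\mathcal A.$$

Since $|A-I|\le e^{|y|}-1$, the map $\varrho$ is holomorphic and bounded in $\mathcal A$ on that neighborhood. So is $\beta=\zeta\varrho-\mathbf 1$, which represents $(\zeta-A)^{-1}A$.

For $y\in\mathcal B$ and $|u|$ below a constant depending on $R$, Cauchy's formula and a second Neumann series give

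$$\ell(y,u)=\frac{\tau}{2\pi i}\oint\log^2\zeta\;\sum_{s\ge0}\operatorname{tr}\Big[\big(\beta(e^u-I)\big)^s\varrho\Big]\,d\zeta .$$

The part of the sum that has degree $j\ge2$ in $u$ is

$$\sum_{k_1+\dots+k_s=j}\frac{\operatorname{tr}\big(u^{k_1}\beta u^{k_2}\cdots\beta u^{k_s}\varrho\beta\big)}{k_1!\cdots k_s!},$$

where the sum is over the $2^{j-1}$ compositions of $j$. Each trace is $T_j(u)$ applied to an elementary tensor with factors among $\mathbf 1,\beta,\varrho\beta$.

After integration, the degree-$j$ part of $\ell(y,\cdot)$ therefore equals $T_j(u)[A_j(y)]$. Here $A_j$ is holomorphic on the neighborhood, and its norm is at most exponential in $j$. Cauchy's estimates give $C=C(R)\ge1$ such that $\|D^kA_j\|\le C^j$ on $\mathcal B$ for $0\le k\le3$. For real $y$ we may replace $A_j$ by its real part, since $T_j(u)$ and $\ell$ are real.

*Assembly.* The parts of degrees zero and one in $u$ are $|y|^2$ and $-2\langle y,u\rangle$, by differentiating (2). In the Hilbert direct sum over $j\ge2$ of the real tensor spaces, set

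$$\chi(u)=\big((2r)^{-j}T_j(u)\big)_{j\ge2},\qquad \Psi(y)=\big(2^jr^{j-2}A_j(y)\big)_{j\ge2}.$$

Then (9) gives $\|\chi(u)\|\le1$, and the identity in (3) holds. If $r\le1/(4C)$, the first three derivatives of $\Psi$ are bounded by $8C^2$. The components with $j\ge3$ contribute at most $16C^3r$.

Let $Q$ equal $4D^2A_2(0)$ in the component $j=2$ and zero elsewhere. The inequalities in (3) and (4) follow with $C_0=16C^3$.

It remains to identify $Q$. The Baker–Campbell–Hausdorff formula gives

$$\log(e^{-y}e^u)=(u-y)-\tfrac12[y,u]+\tfrac1{12}\big([y,[y,u]]-[u,[u,y]]\big)+\cdots.$$

The quartic part of the trace of its square is $(\frac14-\frac13)\operatorname{tr}([y,u]^2)=\frac1{12}|[y,u]|^2$, since $[y,u]$ is skew-symmetric. The quantity $r^2\langle Q[v,v],\chi(u)\rangle$ is twice the part of $\ell(v,u)$ of bidegree $(2,2)$. This proves (4). ∎

### A.2 WELL-POSEDNESS OF THE MODELS

From now on $r_0$ is small enough that $3C_0Rr_0\le\min\{1,(1-\alpha)R\}$ and $8C_0r_0\le1$.

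**Lemma A.1 (Models)** *If $|v|\le(1+\alpha)R/2$ and $\|h\|\le3W$, then $I\preceq\nabla^2F_{v,h}\preceq3I$ on $\mathcal B$. The minimizer $y$ of $F_{v,h}$ over $\mathcal B$ is a critical point, and $|y-v|\le2C_0Wr^2$.*

*Proof.* The last term in (5) has Hessian norm at most $3C_0Wr^2\le3C_0Rr_0\le1$. Critical points are the fixed points of $y\mapsto v-\frac12r^2D\Psi(y)^*h$. This map is a $\frac12$-contraction. Its values lie within $\frac32C_0Wr^2\le(1-\alpha)R/2$ of $v$, so it maps $\mathcal B$ into itself. Its fixed point is the minimizer by convexity. ∎

### A.3 PROOF OF THEOREM 3.1

The telescoping argument below goes back to Broyden et al. (1973), and its use with the arithmetic–geometric mean inequality follows the explicit quasi-Newton analyses cited in Section 1. Here the secant relation holds exactly in $\mathcal H$, so the variation of the Hessian adds no error term.

*Proof.* We may assume that no $g_k$ vanishes. For the analysis, define $g_{K+1}$ and $h_{K+1}$ by the formulas of the algorithm.

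Suppose that $\|h_k-\bar\chi\|\le2W$, which holds for $k=1$. Gradient matching gives

$$v_k=\bar u+\tfrac12r^2D\Psi(y_k)^*(h_k-\bar\chi).$$

Hence $|v_k|\le\alpha R+C_0Wr^2\le(1+\alpha)R/2$. Lemma A.1 thus applies to $(v_k,h_k)$, as it does to $(v_0,h_0)$. In particular, $|y_{k+1}-y_k|\le|g_k|$.

Put $E_k=r^2(D\Psi(y_{k+1})-D\Psi(y_k))$, so that $\|E_k\|\le C_0r^2|g_k|$. The gradient of $F-F_{v_k,h_k}$ is zero at $y_k$ and equals $g_{k+1}$ at $y_{k+1}$. Subtracting these two values yields

$$g_{k+1}=E_k^*(\bar\chi-h_k),\qquad\text{and hence}\qquad \langle p_{k+1},\bar\chi-h_k\rangle=|g_{k+1}|^2.$$

So $p_{k+1}\ne0$, and $h_{k+1}-h_k$ is the orthogonal projection of $\bar\chi-h_k$ onto $p_{k+1}$. With $\Delta_k=\|h_{k+1}-h_k\|$, we obtain

$$\|\bar\chi-h_{k+1}\|^2=\|\bar\chi-h_k\|^2-\Delta_k^2,\qquad \Delta_k=\frac{|g_{k+1}|^2}{\|E_kg_{k+1}\|}\ge\frac{|g_{k+1}|}{C_0r^2|g_k|}.\tag{10}$$

The first relation continues the induction, so the algorithm is well defined.

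Let $Z^2=|v_0-\bar u|^2/r^2+\|h_0-\bar\chi\|^2$. Then $\sum_k\Delta_k^2\le Z^2$. Since $y_1$ is a critical point of $F_{v_0,h_0}$,

$$|g_1|\le2|v_0-\bar u|+C_0r^2\|h_0-\bar\chi\|\le3rZ.$$

Multiplying the inequalities in (10) gives

$$|g_{K+1}|\le|g_1|(C_0r^2)^K\prod_{k=1}^K\Delta_k\le3rZ\left(\frac{C_0r^2Z}{\sqrt K}\right)^K.$$

The draws are independent, so $\mathbb EZ^2\le2(W_+^2+W_-^2)/b\le2W^2/b$. By Markov's inequality, $Z\le5W/\sqrt b$ with probability at least $9/10$. This event does not depend on $K$, and (6) follows. ∎

## B LOWER BOUND THEORY - PROOF OF THEOREM 3.2

We use the instances (8), with $n_0$ large and $r_0$ small. Set

$$q=\lfloor n/4\rfloor,\qquad \kappa=\frac{W_+a}{2P},\qquad \delta=\frac{\kappa r^2\sqrt q}{100},\qquad L=10^5.$$

Write $s_j(\cdot)$ for the $j$th largest singular value. We use the inequality $s_{2q}(A+B)\le s_q(A)+s_q(B)$, and the fact that restricting the domain of a map cannot increase its singular values.

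Define the linear maps

$$J\theta=\sum_{i<j}\theta_{ij}e_j,\qquad X\theta=\sum_{i<j}\theta_{ij}\big(\chi(u_{ij}^+)-\chi(u_{ij}^-)\big).$$

They satisfy $\|J\|\le\sqrt n$ and $\|X\|_{\mathrm{HS}}\le2\sqrt P$. By (3),

$$\nabla F_\theta(y)=\nabla F_0(y)+\Phi(y)\theta,\qquad \Phi(y)=\kappa\big(-2\sqrt2\,rJ+r^2D\Psi(y)^*X\big).\tag{11}$$

Suppose that $|\theta|\le3\sqrt P$. Since $a\le1/3$, the weights in (8) have total absolute value at most $2W$. Their weighted mean satisfies

$$|\bar u|=\frac{W_+r}{\sqrt2\,P}\Big|\sum_{i<j}e_i+aJ\theta\Big|\le\frac{Wr}{\sqrt2\,P}\cdot2\sqrt{nP}=\frac{2Wr}{\sqrt{n-1}}.$$

Lemma A.1 therefore gives a minimizer $y_\theta$ such that, for all $y\in\mathcal B$,

$$|y-y_\theta|\le|\nabla F_\theta(y)|\le3|y-y_\theta|,\qquad |y_\theta|\le\rho:=\frac{2R}{\sqrt{n-1}}+2C_0Rr.\tag{12}$$

We choose $n_0$ and $r_0$ so that $64C_0(\rho+r)\le1/200$.

### B.1 THE INFORMATION IN THE DRAWS

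Negative draws always return $c$, so only positive draws matter. Call a law *$V$-Gaussian* if it is a nondegenerate Gaussian on a translate of the subspace $V\subset\mathbb R^P$, with precision (inverse covariance) at most $2I$ on $V$.

Conditioning such a law on the values of linear functionals gives a $V'$-Gaussian law, where $V'$ is the intersection of $V$ with their kernels. Indeed, the new precision form is the restriction of the old one.

**Lemma B.1 (Simulation of the draws)** *Let $\theta$ be standard Gaussian. There is a random observation $O$ with the following properties.*

1. *For every valid $\theta$, it contains $b$ independent positive draws from (8).*
2. *Given $O$, the law of $\theta$ is $V_0$-Gaussian, for a coordinate subspace $V_0$ determined by $O$.*
3. *With probability at least $0.99$, $\operatorname{codim}V_0\le\gamma P$.*

*Proof.* Repeat the following trial $b$ times. Choose a pair $ij$ uniformly and let $x=a\theta_{ij}$. For each $s\in\{-1,1\}$, with probability $\frac12e^{sx-x^2}$, declare the trial *quiet* and report $(ij,s)$. These two probabilities sum to $e^{-x^2}\cosh x\in[1-x^2,1]$. Otherwise declare the trial *loud* and report $(ij,\theta_{ij})$.

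For $|x|\le1/2$ we have $e^{sx-x^2}\le1+sx$. On a loud trial we can therefore add a random sign, with law depending only on the revealed $x$, so that the total probability of $s$ is $(1+sx)/2$. If $|x|>1/2$, we add a fixed sign. This proves the first property.

The likelihood factors over coordinates. Consider a coordinate with no loud trial and with $k$ quiet trials, whose signs sum to $D$. Its posterior density at $t$ is proportional to

$$\exp\big(-(\tfrac12+ka^2)t^2+aDt\big).$$

This is Gaussian with precision $1+2ka^2$. We also reveal every coordinate with $2ka^2>1$, and let $V_0$ be spanned by the unrevealed coordinates. This proves the second property.

The expected number of loud trials is at most $a^2b$. At most $2a^2b$ further coordinates are revealed. Thus $\mathbb E\operatorname{codim}V_0\le3a^2b\le\gamma P/100$, and Markov's inequality proves the third property. ∎

### B.2 SENSITIVITY OF THE GRADIENT

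For a subspace $V\subset\mathbb R^P$, define

$$\nu_V(y)=\sqrt q\;s_q\big(\Phi(y)|_V\big).$$

We first show that this sensitivity is large everywhere before any refresh.

**Lemma B.2 (Initial sensitivity)** *If $V$ is a coordinate subspace of codimension at most $\gamma P$, then $\nu_V(y)\ge\kappa rq$ for all $y\in\mathcal B$.*

*Proof.* The rows of $J$ have disjoint supports, and row $j$ contains $j-1$ ones. At least $3n/4-1$ rows contain $n/4$ or more ones. Restriction to $V$ removes more than $n/8$ entries from at most $4\gamma n$ rows. So at least $n/2$ rows keep $n/8$ or more ones, and

$$s_{2q}\big(2\sqrt2\,rJ|_V\big)\ge r\sqrt n.$$

The Hilbert–Schmidt bound on $X$ gives

$$s_q\big(r^2D\Psi(y)^*X\big)\le2C_0r^2\sqrt{P/q}\le4C_0r^2\sqrt n\le r\sqrt n/2.$$

By (11), $s_q(\Phi(y)|_V)\ge\kappa r\sqrt n/2\ge\kappa r\sqrt q$. ∎

Call a set $\Gamma\subset\mathcal B$ *$t$-thin* if there is a subspace $U\subset\mathfrak p$, with $\dim U\le q/2$, whose orthogonal projection satisfies

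$$|\Pi_U(y-y')|\ge|y-y'|/6\qquad\text{whenever }y,y'\in\Gamma\text{ and }|y-y'|\ge t.$$

The next lemma is the only place where Assumption 2.4 is used.

**Lemma B.3 (Low sensitivity is confined to a thin set)** *If $\operatorname{codim}V\le2\gamma P$ and $t>0$, then $\Gamma=\{y\in\mathcal B:|y|\le\rho,\ \nu_V(y)<\delta t\}$ is $t$-thin.*

*Proof.* Let $S(\theta)=\sum_{i<j}\theta_{ij}(e_i\otimes e_j+e_j\otimes e_i)/\sqrt2$. This is an isometry from $\mathbb R^P$ into $\mathrm{Sym}(\mathfrak p)$. By (4), polarization, and (8),

$$Q[v,\cdot]^*X\theta=\frac{\tau\sqrt2}{6}\,\mathcal R(S(\theta))\,v.\tag{13}$$

*A well-conditioned subspace.* At most $\gamma P$ singular values of $X$ exceed $2/\sqrt\gamma=64$. Together with Assumption 2.4, this gives a subspace $V'\subset V$, of codimension at most $3\gamma P+4n$ in $\mathbb R^P$, on which

$$\|X\theta\|\le64|\theta|,\qquad |\mathcal R(S(\theta))|\ge|\theta|/2.\tag{14}$$

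Since $\dim\mathrm{Sym}(\mathfrak p)=P+n$, the image $\mathcal T=\mathcal R(S(V'))$ has codimension at most $3\gamma P+5n\le2\gamma n^2$.

*The subspace $U$.* Let $(N_l)$ be an orthonormal basis of $\mathcal T^\perp$. The operator $\sum_lN_l^2$ is positive semidefinite and has trace at most $2\gamma n^2$. Let $U$ be the span of its eigenvectors with eigenvalue above $n/16$. Then $\dim U\le32\gamma n\le q/2$.

Consider the evaluation map $M_v:T\mapsto Tv$ on $\mathrm{Sym}(\mathfrak p)$, which has norm at most $|v|$. For a unit vector $v\perp U$,

$$M_v\Pi_{\mathcal T}M_v^*=\tfrac12(I+v\otimes v)-\sum_l(N_lv)\otimes(N_lv).$$

The last sum has trace at most $n/16$, so at most $n/4$ of its eigenvalues exceed $1/4$. Hence $s_{2q}(M_v|_{\mathcal T})\ge1/2$. For any $v$ with $|\Pi_Uv|\le|v|/6$, linearity in $v$ now gives

$$s_{2q}(M_v|_{\mathcal T})\ge\tfrac12|v-\Pi_Uv|-|\Pi_Uv|\ge|v|/4.\tag{15}$$

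*Thinness.* Let $y,y'\in\Gamma$ and $v=y-y'$, and suppose that $|\Pi_Uv|\le|v|/6$. By (13)–(15),

$$s_{2q}\big(Q[v,\cdot]^*X|_{V'}\big)\ge\frac{\sqrt2}{48}|v|\ge\frac{|v|}{40}.$$

By (4) and (14), replacing $Q[v,\cdot]$ with $D\Psi(y)-D\Psi(y')$ changes this operator by at most $64C_0(\rho+r)|v|\le|v|/200$ in norm. Consequently,

$$\frac{\kappa r^2|v|}{50}\le s_{2q}\big((\Phi(y)-\Phi(y'))|_{V'}\big)\le\frac{\nu_V(y)+\nu_V(y')}{\sqrt q}<\frac{2\delta t}{\sqrt q}=\frac{\kappa r^2t}{50}.$$

Thus $|v|<t$, which proves the claim. ∎

### B.3 A SENSITIVE MINIMIZER AVOIDS THIN SETS

**Lemma B.4 (Anticoncentration)** *Let $\theta$ be $V$-Gaussian and let $\Gamma$ be a fixed $t$-thin Borel set. Then*

$$\mathbb P\big(|\theta|\le2\sqrt P,\ \ y_\theta\in\Gamma,\ \ \nu_V(y_\theta)\ge Lt\big)\le e^{-q}.$$

*Proof.* Let $\mathcal N$ be a maximal subset of $\Gamma\cap\{\nu_V\ge Lt\}$ with pairwise distances at least $t$. For $y\in\mathcal N$, define

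$$A_y=\{\theta:|\theta|\le2\sqrt P,\ |\nabla F_\theta(y)|<3t\},\qquad B_y=\{\theta:|\theta|\le3\sqrt P,\ |\nabla F_\theta(y)|\le(L+3)t\}.$$

By (12), the event in the lemma is contained in $\bigcup_{y\in\mathcal N}A_y$.

*Each $B_y$ is much more likely than $A_y$.* The image under $\Phi(y)$ of $\{\xi\in V:|\xi|\le\sqrt q\}$ contains a centered $q$-dimensional ball of radius $Lt$. Choose a subset of this ball that is maximal among the symmetric sets containing $0$ with pairwise distances at least $6t$. It is a $6t$-net, because any uncovered point could be added together with its negative. It therefore has at least $(L/6)^q$ points. Their minimum-norm preimages form a symmetric set $\Xi\subset V$ of vectors of norm at most $\sqrt q$.

By (11), the translates $A_y+\xi$ for $\xi\in\Xi$ are disjoint subsets of $B_y$. Let $p$ be the density of $\theta$ on its affine support. The precision bound gives $p(\theta+\xi)\,p(\theta-\xi)\ge e^{-2q}p(\theta)^2$, and hence

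$$p(\theta+\xi)+p(\theta-\xi)\ge2e^{-q}p(\theta).$$

Integrating over $A_y$ and summing over $\Xi$ yields

$$\mathbb P(B_y)\ge\big(L/(6e)\big)^q\,\mathbb P(A_y).\tag{16}$$

*Few events $B_y$ occur together.* If $\theta\in B_y$, then $|y-y_\theta|\le(L+3)t$ by (12). For fixed $\theta$, the projections onto $U$ of these points $y\in\mathcal N$ are $t/6$-separated and lie in a ball of radius $(L+3)t$. By volume comparison there are at most $(12L+37)^{q/2}$ of them. With (16), this gives

$$\sum_{y\in\mathcal N}\mathbb P(A_y)\le\left(\frac{6e\sqrt{12L+37}}{L}\right)^q\le e^{-q}.\qquad∎$$

### B.4 PROOF OF THEOREM 3.2

*Proof.* Draw $\theta$ from the standard Gaussian law. Answer the positive draws of the method from the observation $O$ of Lemma B.1. Answer each statistic by its value for the weights (8), treating all the $u_{ij}^\pm$ as positive responses. This value is an affine function of $\theta$. For valid $\theta$, this reproduces the run of the method on (8). For other $\theta$, stop the method with output $c$ if it would exceed a budget. By adding empty refreshes, we may assume that there are exactly $K$.

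Let $\mathcal F_k$ be generated by $O$, the internal randomness of the method, and the answers to the first $k$ refreshes. The statistics of refresh $k+1$ are determined by $\mathcal F_k$. By induction, $\theta$ is $V_k$-Gaussian given $\mathcal F_k$, where $V_{k+1}$ is the intersection of $V_k$ with the kernels of the linear parts of these statistics. In particular, $V_{k+1}$ is determined by $\mathcal F_k$.

Work on the $\mathcal F_0$-measurable event $\operatorname{codim}V_0\le\gamma P$. Since $2^{-12}n^2\le\gamma P$, every $V_k$ then has codimension at most $2\gamma P$. Define

$$t_k=\frac{\kappa rq}{L}\left(\frac\delta L\right)^k,\qquad G_k=\big\{|\theta|\le2\sqrt P,\ \ \nu_{V_k}(y_\theta)\ge Lt_k\big\}.$$

By Lemma B.2, $G_0$ holds whenever $|\theta|\le2\sqrt P$.

On $G_k\setminus G_{k+1}$, the minimizer lies in $\{y\in\mathcal B:|y|\le\rho,\ \nu_{V_{k+1}}(y)<\delta t_k\}$. This set is determined by $\mathcal F_k$ and is $t_k$-thin by Lemma B.3. Applying Lemma B.4 conditionally gives

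$$\mathbb P(G_k\setminus G_{k+1}\mid\mathcal F_k)\le e^{-q}.$$

Let $y_{\rm out}=\mathrm{Log}_c\widehat y$. The set $\{y\in\mathcal B:|y-y_{\rm out}|<t_K/2\}$ is determined by $\mathcal F_K$, and it is $t_K$-thin with $U=\{0\}$. So Lemma B.4 also gives

$$\mathbb P\big(G_K,\ |y_{\rm out}-y_\theta|<t_K/2\mid\mathcal F_K\big)\le e^{-q}.$$

We now add the failure probabilities. Since $a^2\le\gamma/(600\log n)$, the probability that $\theta$ is invalid is at most $2Pe^{-1/(8a^2)}\le0.01$. For large $n_0$, we also have $\mathbb P(|\theta|>2\sqrt P)\le0.01$ and $(K+1)e^{-q}\le(n^2+1)e^{-q}\le0.01$. Together with Lemma B.1, this shows that

$$\mathbb P\big(\theta\text{ is valid},\ \ |\theta|\le2\sqrt P,\ \ |y_{\rm out}-y_\theta|\ge t_K/2\big)\ge0.96.\tag{17}$$

By averaging and (12), some fixed valid $\theta$ has $|\nabla F_\theta(y_{\rm out})|\ge t_K/2$ with probability at least $9/10$.

Finally, $W_+\ge W/2$ gives $\kappa=\Theta(W/(n\sqrt{\bar b}))$. Hence $t_0=\Theta(Wr/\sqrt{\bar b})$ and $\delta=\Theta(Wr^2/\sqrt{\bar bn})$, which proves (7). ∎

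### B.5 PROOFS OF THE COROLLARIES

For every $K\ge0$, each of the five families has a member with

$$\max\{n_0,2^{13}K\}\le n=O(K+1).\tag{18}$$

On this member, $K$ refreshes use $2nK\le2^{-12}n^2$ statistics, so Theorem 3.2 applies.

*Proof of Corollary 3.3.* The upper bound is Theorem 3.1. If $b\ge K^2\log(2K)$, then (18) gives $\bar b=O(b)$ and $n=O(K)$. Substituting these into (7) gives the lower bound. ∎

*Proof of Corollary 3.4.* Put $\omega=Wr^2\le Rr_0$ and $D=\log(b\lambda/\omega)$. For small $r_0$ we have $D\ge1$ and $C_1^2\omega\le1$. Theorem 3.1 then gives

$$\mathcal E(K,b)\le Wr\big(\omega/(bK)\big)^{K/2}.$$

For $K=\lceil4\lambda/D\rceil$, we have $\log(bK/\omega)\ge D-\log(D/4)\ge D/2$. Thus $\mathcal E(K,b)\le Wre^{-\lambda}=\varepsilon$.

Conversely, (18) gives $\bar bn=O(b(K+1)^4)$. For small $r_0$, (7) therefore implies

$$\mathcal E(K,b)\ge Wr\left(\frac{\omega}{b(K+1)}\right)^{2(K+1)}.$$

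If $\mathcal E(K,b)\le\varepsilon$, then $2(K+1)\log(b(K+1)/\omega)\ge\lambda$. When $K+1\le\lambda$, this gives $K+1\ge\lambda/(2D)$. When $K+1>\lambda$, the same bound holds because $D\ge1$. ∎

*Proof of Corollary 3.5.* Let $T$ be a large integer. Use $2PT$ responses of weight $W_+/(2PT)$ and one response at $c$ of weight $-W_-$. These weights do not depend on $\theta$. For valid $\theta$, let $\theta'=\lfloor Ta\theta\rfloor/(Ta)$ coordinatewise. Place $T(1\pm a\theta'_{ij})$ of the positive responses at $\mathrm{Exp}_c u_{ij}^\pm$, in uniformly random order. The objective is $F_{\theta'}$.

Compare the run on these data with an auxiliary run on the instance $\theta$. In the auxiliary run, each newly read positive response is an independent draw, and the method rounds the statistics itself. Inequality (17) applies to this run.

Reading new indices amounts to sampling without replacement. The two sequences of responses can therefore be coupled to agree with probability $1-o(1)$ as $T\to\infty$, uniformly over valid $\theta$.

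Now fix the internal randomness of the method. Each response takes one of $2P+1$ values, and each rounded statistic takes one of at most $2W/\eta+2$ values. So the number of possible histories is bounded independently of $T$ and of the method. So is the number of hyperplanes in $\mathbb R^P$ across which some rounded answer changes.

When the responses agree, the two runs agree unless $\theta$ lies within $|\theta-\theta'|\le\sqrt P/(Ta)$ of one of these hyperplanes. This event has Gaussian probability $o(1)$. Also $|y_\theta-y_{\theta'}|\to0$ uniformly for $|\theta|\le2\sqrt P$, by (11) and (12).

For large $T$ we conclude that $|y_{\rm out}-y_{\theta'}|\ge t_K/4$ with probability at least $9/10$. Averaging fixes $\theta$ and the order of the responses. ∎

## C GEOMETRY OF THE FIVE FAMILIES

### C.1 SPHERES AND HYPERBOLIC SPACES

Fix a unit vector $e_0\in\mathbb R^{n+1}$ and take

$$\mathfrak p=\big\{(xe_0^\top+\tau e_0x^\top)/\sqrt2:\ x\perp e_0\big\}.$$

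For $\tau=1$, $\exp\mathfrak p$ is a totally geodesic hyperbolic space of curvature $-1/8$ in $\mathrm{SPD}(n+1)$.

For $\tau=-1$, use the Cartan immersion $z\mapsto(I-2zz^\top)(I-2e_0e_0^\top)$ of the sphere, with its metric scaled to curvature $1/8$. The images of two points at angle $\phi\le\pi/2$ differ by a rotation through $2\phi$. They are therefore at distance $\sqrt8\,\phi$, and Assumption 2.1 holds.

In both cases $|[v,u]|^2=\frac12(|v|^2|u|^2-\langle v,u\rangle^2)$. Thus $\mathcal R(S)=\frac12((\operatorname{tr}S)I-S)$, and Assumption 2.4 holds on the traceless operators.

### C.2 ROTATIONS AND POSITIVE DEFINITE MATRICES

Assumption 2.1 holds with the identity map. Let $N\ge2$, and identify $\mathrm{Sym}(\mathfrak p)$ isometrically with the tensors satisfying $S_{abcd}=\tau S_{bacd}=S_{cdab}$. We have

$$|[v,u]|^2=2\operatorname{tr}(v^2u^2)-2\operatorname{tr}(vuvu).$$

Impose the conditions $\sum_bS_{abbd}=0$, of which there are $N^2\le4n$. They remove the contribution of the first term. The symmetries of $v$ and $S$ then give

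$$\langle\mathcal R(S)v,v\rangle=-2\sum v_{ab}v_{cd}S_{bcda}=-\tau\sum v_{ab}v_{cd}(S_{adbc}+S_{acdb}).$$

Let $(\Pi S)_{abcd}=(S_{abcd}+S_{acdb}+S_{adbc})/3$. This is total symmetrization if $\tau=1$ and total antisymmetrization if $\tau=-1$, so it is an orthogonal projection on $\mathrm{Sym}(\mathfrak p)$. Therefore $\mathcal R(S)=-\tau(3\Pi S-S)$, and

$$|\mathcal R(S)|^2=4|\Pi S|^2+|S-\Pi S|^2\ge|S|^2.$$

### C.3 GRASSMANNIANS

On $\mathrm{Gr}(N,2N)$, use the Cartan immersion $E\mapsto(I-2\Pi_E)(I-2\Pi_c)$, which doubles principal angles. It satisfies Assumption 2.1 when the distance is $\sqrt8$ times the Euclidean norm of the vector of principal angles.

Here $n=N^2$, and the tangent vectors are $u=\frac1{\sqrt2}\begin{pmatrix}0&-U^\top\\U&0\end{pmatrix}$ with $U\in\mathbb R^{N\times N}$. If $v$ corresponds to $V$, then

$$|[v,u]|^2=\tfrac12|U^\top V|^2+\tfrac12|UV^\top|^2-\operatorname{tr}(VU^\top VU^\top).$$

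Require both partial traces of $S$ to vanish, which imposes at most $2n$ conditions. The first two terms then contribute nothing, and $\mathcal R(S)_{ab,cd}=-S_{cb,ad}$. Hence $|\mathcal R(S)|=|S|$ on this subspace, and Assumption 2.4 holds.
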